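# Uniform Guarantees for Controllable Pareto Front Learning under Split Feasibility Conditions Are Undecidable, Even for Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllable Pareto Front Learning (CPFL) under split feasibility conditions asks for one hypernetwork that maps every preference vector to a near-optimal solution whose objective vector lies in a target region $Q$. We show that the existence of a continuous map with this property is undecidable, even for convex objectives. For $m\ge4$ objectives and a closed convex $Q$ with nonempty interior, we prove a dichotomy. If $Q$ is downward closed, every feasible convex problem on a compact set has hypernetworks of arbitrarily small worst-case error. For every other such $Q$, there are fixed convex quadratic objectives in ten variables for which no algorithm, given the decision polytope, can distinguish optimal worst-case error zero from a positive constant. The negative result also holds for balls when $m=3$, whereas for $m=2$ the optimal error of compact semialgebraic problems is computable. Undecidability persists for eight fixed squared distances with a polytope $Q$ as input, and for unconstrained three-task regression with one ReLU neuron. In all three settings, no computable function bounds the size of the smallest accurate MLP or transformer on the instances that have one, even with arbitrary real weights. These results concern guarantees over all preferences and do not exclude a small average error.

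**Highlights**

- For convex CPFL with $m\ge4$ and a full-dimensional closed convex $Q$, uniform accuracy is undecidable exactly when $Q$ is not downward closed.
- For ball constraints and compact semialgebraic problems, undecidability begins at exactly three objectives.
- Uniformly accurate hypernetworks can be uncomputably large while each single preference needs only a two-variable convex program.

**Keywords:** Multi-objective optimization; Controllable Pareto front learning; Split feasibility problem; Hypernetwork; Undecidability; Continuous selection

## 1. Introduction

A multi-objective problem has many optimal trade-offs, and a decision maker usually selects one by stating a preference. *Controllable Pareto Front Learning* (CPFL) replaces repeated optimization by a single hypernetwork that receives the preference and returns the solution (Navon et al., 2021; Tuan et al., 2023).

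Tuan et al. (2024) added a split feasibility condition in the sense of Censor and Elfving (1994): the objective vector must lie in a convex region $Q$. Hoang, Le and Thang (2026) took up the problem of training such hypernetworks with rigorous guarantees. They proved convergence of a penalty method for a single preference and convex objectives, under a zero-gap condition and after enlarging $Q$ to its downward hull $Q^+$. Their training problem is posed with $Q$ itself, and they present their training strategy as a heuristic. They leave the non-convex regime and the case $m\ge4$ for future work.

The usual justification of hypernetworks is universal approximation. For a guarantee at every preference, this argument needs a continuous map from preferences to good solutions. Convex solution sets provide such maps through selection theorems (Michael, 1956), and Kubo et al. (2026) prove Lipschitz continuity for a smoothed Chebyshev scalarization on a convex set. However, the set $\{x:\mathcal F(x)\in Q\}$ need not be convex when the objectives and $Q$ are convex. We ask whether an accurate hypernetwork then exists, whether this can be recognized, and how large the network must be.

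Topological obstructions to continuous solvers go back to Smale (1987) and Farber (2003). Contractibility of loops is undecidable by the theorem of Novikov (1955) and Boone (1959). Related undecidability results cover extension of maps (Čadek et al., 2014) and robust solvability of equations (Franek and Krčál, 2015). Nabutovsky (1995) used undecidability to show that geometric quantities outgrow every computable function. Our reduction starts from the Novikov–Boone theorem and follows Nabutovsky's principle. It also uses reverse convex constraints (Tuy, 1987), the lifting of balls to half-spaces (Edelsbrunner and Seidel, 1986), and Pfaffian bounds for networks (Karpinski and Macintyre, 1997).

Known barriers for neural networks are of a different kind. Training a given ReLU architecture is $\exists\mathbb R$-complete, and hence decidable (Bertschinger et al., 2023). The size bounds of Hertrich and Loho (2024) and Black et al. (2026) for networks that solve optimization problems are exponential, and require either restricted weights or exact outputs. The non-computability results of Colbrook et al. (2022) rest on inexact access to the data. Here the input is exact and rational, the network may have any size and any real weights, and a constant error is allowed.

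**Contributions.** The paper makes three contributions.

1. **A dichotomy for convex objectives.** For $m\ge4$ and closed convex $Q$ with nonempty interior, uniformly accurate CPFL is always possible on compact convex problems if $Q=Q^+$, and is undecidable otherwise (Corollary 4.8). For balls, undecidability holds already at $m=3$. For $m=2$, the optimal error of compact semialgebraic problems is computable (Proposition 3.3).

2. **Undecidability for elementary models.** The problem remains undecidable for eight fixed squared distances when the target polytope is the only input (Theorem 4.9). It also remains undecidable without any constraints, for three-task least squares with one ReLU neuron (Theorem 5.1).

3. **No computable bound on hypernetwork size.** In these three settings, the smallest uniformly accurate network can exceed any computable bound. This holds for all feedforward networks built from arithmetic and the standard activations, including softmax attention (Theorem 5.2).

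*Organization.* Section 2 collects definitions and cited results. Section 3 formulates the problem and treats the two positive cases. Section 4 presents the construction and the results for convex objectives. Section 5 treats multi-task learning and training, and Section 6 concludes. The proofs for Sections 4 and 5 are in Appendix A.

## 2. Preliminaries

We write $\|\cdot\|$ and $\operatorname{dist}$ for the Euclidean norm and distance, and $\|\cdot\|_\infty$ and $\operatorname{dist}_\infty$ for their maximum-norm versions. Vector inequalities are componentwise. The set of preferences is $\Delta^\circ=\{r\in\mathbb R^m_{>0}:\sum_i r_i=1\}$, and $\Delta$ is its closure.

**Definition 2.1 (Instance and Chebyshev scalarization).** An *instance* consists of a continuous map $\mathcal F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ and closed convex sets $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$. We assume that the ideal point $z_i^*=\inf_C f_i$ is finite and that
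$$\mathcal S=\{x\in C:\mathcal F(x)\in Q\}$$
is nonempty. For $r\in\Delta$, put
$$\varphi(x,r)=\max_i r_i\bigl(f_i(x)-z_i^*\bigr),\qquad \varphi^*(r)=\inf_{x\in\mathcal S}\varphi(x,r).$$

**Definition 2.2 (Downward hull).** Put $Q^+=Q-\mathbb R^m_+$. The region $Q$ is *downward closed* if $Q=Q^+$. No nonempty bounded region is downward closed.

**Definition 2.3 (Circuit).** A *circuit of size* $s$ is a sequence of $s$ gates. Each gate is a real constant, or applies one of
$$+,\ -,\ \times,\ \div,\ \max,\ \exp,\ \log,\ \sqrt{\phantom{x}},\ \operatorname{erf}$$
to one or two inputs or earlier gates. Some gates are designated as outputs. The circuit is *defined* at a point if all denominators are nonzero there and all arguments of logarithms and square roots are positive.

A circuit is locally Lipschitz on the open set where it is defined. MLPs and transformers with ReLU, GELU, sigmoid, tanh, softmax and stabilized layer normalization are circuits. Their size is proportional to the number of scalar operations in a forward pass.

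**Definition 2.4 (Loops and area).** A *cubical complex* is a finite union of faces of unit cubes of the integer grid. Let $X$ be a connected two-dimensional cubical complex with vertex $0$, and let $X^1$ be the union of its edges. A *loop* $w$ is a closed edge path based at $0$, and $|w|$ is its length. Join the boundary of each square to $0$ by a fixed path. Then $\operatorname{Area}(w)$ is the least $k$ such that $w$ is, in the free group $\pi_1(X^1,0)$, a product of $k$ conjugates of square boundaries or their inverses. The area is finite exactly when $w$ is contractible in $X$.

We use the following published results.

- **(F1)** Some finitely presented group has an unsolvable word problem (Novikov, 1955; Boone, 1959).
- **(F2)** Given $w$ and $k$, one can decide whether $\operatorname{Area}(w)\le k$, because van Kampen's lemma bounds the lengths of the conjugating words (see Gersten, 1993).
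- **(F3)** Consider $k$ equations in $y\in\mathbb R^k$, each a real polynomial of degree at most two in the quantities $y_j$, $e^{y_j}$, $e^{-y_j^2}$ and $\operatorname{erf}(y_j)$. At most $2^{c_0k^2}$ solutions have a nonsingular Jacobian, where $c_0$ is an absolute constant. This is the bound of Khovanskii (1991) for a Pfaffian chain of order $3k$ and degree two; see also Gabrielov and Vorobjov (2004).
- **(F4)** The first-order theory of the real field is decidable. A semialgebraic set given by a formula with rational coefficients has finitely many connected components. They are path connected, and formulas for them can be computed (Basu et al., 2006).
- **(F5)** ReLU networks with one hidden layer approximate continuous maps uniformly on compact sets (Leshno et al., 1993). Every continuous piecewise linear map is computed by a ReLU network (Arora et al., 2018).

**Lemma 2.5 (Convex selection).** *Let $Z$ be a nonempty compact convex subset of a Euclidean space. Let $J:Z\times\Delta\to\mathbb R$ be continuous, and convex in its first argument. For each $\delta>0$ there is a continuous $z:\Delta\to Z$ with $J(z(r),r)\le\min_Z J(\cdot,r)+\delta$ for all $r$.*

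*Proof.* For $\mu>0$, the function $J(\cdot,r)+\mu\|\cdot\|^2$ has a unique minimizer $z(r)$ in $Z$. The map $z$ has a closed graph and compact range, so it is continuous. Its error is at most $\mu\max_{Z}\|\cdot\|^2$. ∎

## 3. Problem formulation

### 3.1 From single preferences to uniform guarantees

**Definition 3.1 (Hypernetwork and uniform error).** A *feasible hypernetwork* is a continuous map $h:\Delta^\circ\to\mathcal S$. Its *uniform error* and the *optimal uniform error* of the instance are
$$\mathcal E(h)=\sup_{r\in\Delta^\circ}\bigl[\varphi(h(r),r)-\varphi^*(r)\bigr],\qquad \mathcal E^*=\inf_h\mathcal E(h).$$

A lower bound on $\mathcal E^*$ applies to every continuous architecture and every training method. In our upper bounds, we also show that a ReLU network achieves the stated error.

The training problem of Hoang et al. (2026), taken over all continuous maps, is
$$\min_h\ \mathbb E_{r\sim\mathrm{Dir}(\alpha)}\,\varphi(h(r),r)\quad\text{over feasible hypernetworks }h.\tag{TP}$$
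We return to it in Section 5.3.

### 3.2 Two positive cases

**Proposition 3.2 (Downward closed regions).** *If every $f_i$ is convex, $C$ is compact and $Q=Q^+$, then feasible ReLU hypernetworks attain arbitrarily small uniform error.*

*Proof.* For $x,x'\in\mathcal S$ and $\lambda\in[0,1]$,
$$\mathcal F(\lambda x+(1-\lambda)x')\le\lambda\mathcal F(x)+(1-\lambda)\mathcal F(x')\in Q.$$
Hence $\mathcal S$ is compact and convex. Apply Lemma 2.5 and interpolate the resulting map on a fine triangulation of $\Delta$. The interpolant stays in $\mathcal S$ by convexity. Composed with the metric projection onto $\Delta$, it is piecewise linear on $\mathbb R^m$, so (F5) applies. ∎

**Proposition 3.3 (Two objectives).** *Let $m=2$. Suppose that $\mathcal F,C,Q$ are semialgebraic, given by formulas with rational coefficients, and that $\mathcal S$ is compact. Then $\mathcal E^*$ can be computed to any prescribed accuracy. The objectives need not be convex.*

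*Proof.* Write $r=(\lambda,1-\lambda)$ and $e(x,\lambda)=\varphi(x,r)-\varphi^*(r)$. On $\mathcal S$, this semialgebraic function is Lipschitz in $\lambda$, with a constant $\Lambda$ that can be computed by (F4).

Given a rational $\delta>0$, split $(0,1)$ into $N>\Lambda/\delta$ intervals $I_j$ of equal length, with consecutive intervals sharing an endpoint. Let $\lambda_j$ be their midpoints. Call $\varepsilon$ *linked* if there are connected components $Z_j$ of $\{x\in\mathcal S:e(x,\lambda_j)\le\varepsilon\}$ with $Z_j\cap Z_{j+1}\ne\emptyset$ for all $j<N$. By (F4), this is decidable for rational $\varepsilon$, and all large $\varepsilon$ are linked.

If $\mathcal E(h)\le\varepsilon$, the connected sets $h(I_j)$ show that $\varepsilon+\delta$ is linked. If $\varepsilon$ is linked, concatenating paths in the sets $Z_j$ gives $\mathcal E^*\le\varepsilon+\delta$. The least linked multiple of $\delta$ is therefore within $2\delta$ of $\mathcal E^*$. ∎

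## 4. Construction and undecidability analysis

The construction ties a square of preferences to a loop $w$. When the preference moves around the boundary of the square, near-optimal solutions must move along $w$. A hypernetwork that is accurate on the whole square therefore contracts $w$.

### 4.1 Construction and assumptions

**Lemma 4.1.** *There is a connected two-dimensional cubical complex $X\subset\mathbb R^5$ with vertex $0$ such that no algorithm decides whether a loop is contractible in $X$. (Proof in Appendix A.1.)*

Fix this complex and an integer $R$ with $X\subset[-R,R]^5$. Put
$$T=[-4,4]^2,\qquad T'=[-3,3]^2.$$

Given a loop $w$, choose an integer $L\ge\max(|w|,R+1)$. We take the least one unless stated otherwise. Define $\gamma:\partial[-L,L]^2\to X^1$ to traverse $w$ at unit speed along the segment from $(0,L)$ to $(|w|,L)$, and to equal $0$ elsewhere. For $\|b\|_\infty\ge L$, put $g(b)=\gamma(\operatorname{clip}b)$, where each coordinate is clipped to $[-L,L]$.

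On that segment, $\|\gamma(b)\|_\infty\le\min(b_1,L-b_1)$. It follows that $\gamma$, and hence $g$, is $1$-Lipschitz in the maximum norm.

Writing $p=(b,u)\in\mathbb R^2\times\mathbb R^5$, define
$$K=\bigl([-L,L]^2\times X\bigr)\ \cup\ \{(b,g(b)):L\le\|b\|_\infty\le4L\}.$$
This is a connected finite union of rational polytopes. It contains a point with $b=Lt$ for every $t\in T$.

**Lemma 4.2 (Section).** *If $w$ is contractible, there is a continuous $\hat u:T\to X$ with $(Lt,\hat u(t))\in K$ for all $t\in T$. (Proof in Appendix A.1.)*

We say that a continuous map $p=(b,u):T'\to\mathbb R^7$ *tracks* $K$ if
$$\operatorname{dist}_\infty(p(t),K)<\tfrac18\quad\text{and}\quad\|b(t)-Lt\|_\infty\le L\qquad\text{for all }t\in T'.\tag{1}$$

**Lemma 4.3 (Filling).** *Suppose that $p$ tracks $K$.*

1. *The loop $w$ is contractible.*
2. *Suppose also that $p=\Psi\circ\iota$, where $\iota:T'\to\mathbb R^2$ is continuous and injective, and $\Psi$ is a circuit of size $s$ defined on $\iota(T')$. Then $\operatorname{Area}(w)\le2^{c_1s^2}$, where $c_1$ depends only on $X$.*

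*(Proof in Appendix A.1.)*

*The second bound does not involve the constants of the circuit, so large weights cannot replace size.*

Let $P=[-5L,5L]^2\times[-R-1,R+1]^5$, which contains $K$ in its interior. Let $\mathcal N$ be the set of points $q\in P\cap\frac1{64}\mathbb Z^7$ with $\operatorname{dist}_\infty(q,K)\ge\frac1{16}$. This set is finite, nonempty and computable from $w$ and $L$. Put
$$\beta(p)=1024\min_{q\in\mathcal N}\|p-q\|^2.$$

**Lemma 4.4 (Description by balls).** *We have $\beta\ge4$ on $K$. If $p\in P$ and $\beta(p)\ge1$, then $\operatorname{dist}_\infty(p,K)<\frac18$. (Proof in Appendix A.1.)*

An *inner normal* of $Q$ at $y\in\partial Q$ is a vector $\nu\ne0$ with $\langle\nu,y'-y\rangle\ge0$ for all $y'\in Q$.

**Assumption 1.** The set $Q\subset\mathbb R^m$ is closed and convex with nonempty interior, and one of the following holds.

- **(Q1)** $m\ge4$ and $Q\ne Q^+$.
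- **(Q2)** $m=3$, and at some boundary point all inner normals have strictly positive entries.

Every ball of positive radius in dimension $m\ge3$ satisfies Assumption 1. So does every bounded full-dimensional box in dimension $m\ge4$.

**Lemma 4.5 (Chart).** *Under Assumption 1, after relabeling the objectives, there are rational $y^\circ\in\mathbb R^m$, $v\in\mathbb R^m_+$ and $a>0$ with the following properties. Write $At=a(t_1,t_2,-t_1-t_2,0,\dots,0)$.*

1. *For $t\in T$, we have $y^\circ+At\in\operatorname{int}Q$ and $y^\circ+At-v\notin Q$.*
2. *The function $\psi(t)=\min\{\tau:y^\circ+At+\tau v\in Q\}$ is convex and continuous on $T$, with values in $(-1,0)$.*
3. *Put $Y(t)=y^\circ+At+\psi(t)v$. If $t,t'\in T$ and $Y_i(t')\le Y_i(t)$ for $i=1,2,3$, then $t'=t$.*
4. *Under (Q1), $v_1=v_2=v_3=0$. Under (Q2), $v_1=v_2=v_3\ge a$.*

*(Proof in Appendix A.2.)*

**Lemma 4.6 (Rigidity).** *There is $\eta>0$, depending only on $Q$ and the chart, with the following property. Let $t,t'\in T$, $\tau\in\mathbb R$ and $y=y^\circ+At'+\tau v$. If $\operatorname{dist}(y,Q)\le\eta$ and $y_i\le Y_i(t)+\eta$ for $i=1,2,3$, then $\tau>-1$ and $\|t'-t\|_\infty\le\frac12$. (Proof in Appendix A.2.)*

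The decision variable is $x=(t,p,\omega)\in\mathbb R^2\times\mathbb R^7\times\mathbb R$. Define
$$\tau(x)=1024\|p\|^2-\omega,\qquad \mathcal F(x)=y^\circ+At+\tau(x)\,v.\tag{2}$$
Since $v\ge0$, each $f_i$ is a convex polynomial of degree at most two. The objectives do not depend on $w$.

Put $H=1024\max_{p\in P}\|p\|^2+2$, and let $C_w$ be the set defined by
$$t\in T,\quad p\in P,\quad\|b-Lt\|_\infty\le\tfrac14,\quad\omega\le H,\quad\tau(x)\le1024\|p-q\|^2-2\ \ (q\in\mathcal N).\tag{3}$$
The term $\|p\|^2$ cancels in the last inequalities, so $C_w$ is a rational polytope. Together, those inequalities say that $\tau(x)\le\beta(p)-2$.

### 4.2 Undecidability results

**Theorem 4.7 (Fixed objectives and fixed region).** *Let $Q$ satisfy Assumption 1, and let $\mathcal F$ be the convex quadratic map (2) on $\mathbb R^{10}$. There is $\varepsilon_0>0$, independent of $w$, such that the instances $(\mathcal F,C_w,Q)$ have the following properties.*

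1. *The minimal points of $\mathcal F(\mathcal S)$ form the set $Y(T)$. Each preference reduces to the two-variable convex program*
$$\varphi^*(r)=\min_{t\in T}\max_i r_i\bigl(Y_i(t)-z_i^*\bigr).\tag{4}$$
2. *If $w$ is contractible, feasible ReLU hypernetworks attain arbitrarily small uniform error.*
3. *If $w$ is not contractible, then for every continuous $h:\Delta^\circ\to C_w$ there is a preference $r$ with*
$$\varphi(h(r),r)>\varphi^*(r)+\varepsilon_0\quad\text{or}\quad\operatorname{dist}(\mathcal F(h(r)),Q)>\varepsilon_0.$$

*Consequently, no algorithm that receives a rational polytope $C\subset\mathbb R^{10}$ can distinguish $\mathcal E^*=0$ from $\mathcal E^*\ge\varepsilon_0$. (Proof in Appendix A.2.)*

*Part 3 tolerates a constant violation of $Q$, so it also applies when image feasibility is enforced only by a penalty.*

Combining Theorem 4.7 with Proposition 3.2 gives the following classification.

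**Corollary 4.8 (Dichotomy).** *Let $m\ge4$, and let $Q\subset\mathbb R^m$ be closed and convex with nonempty interior.*

- *If $Q=Q^+$, then $\mathcal E^*=0$ for every instance with convex objectives and compact $C$.*
- *If $Q\ne Q^+$, there are fixed convex quadratic objectives in ten variables and a constant $\varepsilon_0>0$ such that no algorithm, given a rational polytope $C$, distinguishes $\mathcal E^*=0$ from $\mathcal E^*\ge\varepsilon_0$.*

**Remark.** Under (Q1), the sum $f_1+f_2+f_3$ is constant, so every point of $C_w$ is weakly Pareto optimal. The result therefore also applies to the split multi-objective formulation of Tuan et al. (2024), which requires weak Pareto optimality in addition to $\mathcal F(x)\in Q$.

In applications, the objectives are often fixed and the decision maker supplies $Q$. Let $a_1,\dots,a_7$ be the standard basis of $\mathbb R^7$, and let $a_8=(-1,\dots,-1)$.

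**Theorem 4.9 (The region as the only input).** *Let $C=\mathbb R^7$ and $f_i(x)=\|x-a_i\|^2$ for $i=1,\dots,8$. Put $\varepsilon_0=10^{-6}$ and fix a rational $\delta\in(0,\varepsilon_0)$. From each loop $w$ one can compute a rational polytope $Q_w\subset\mathbb R^8$ with the following properties.*

1. *Every feasible point is Pareto optimal for the unconstrained problem.*
2. *If $w$ is contractible, some feasible ReLU hypernetwork has $\mathcal E(h)\le\delta$.*
3. *If $w$ is not contractible, every feasible hypernetwork has $\mathcal E(h)>\varepsilon_0$.*

*No algorithm, given the polytope, distinguishes the last two cases. (Proof in Appendix A.3.)*

## 5. Consequences for multi-task learning and hypernetwork training

### 5.1 Multi-task learning with one neuron

For non-convex losses, the obstruction appears without any constraint. Take $C=\mathbb R^8$ and $Q=\mathbb R^3$. Given shared inputs $\xi_j\in\mathbb Q^8$ and labels $y_{ij}\in\mathbb Q$, consider the losses
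$$\ell_i(\theta)=\sum_j\bigl(\operatorname{ReLU}\langle\xi_j,\theta\rangle-y_{ij}\bigr)^2,\qquad i=1,2,3.\tag{5}$$

**Theorem 5.1.** *Put $\varepsilon_0=1/500$ and fix a rational $\delta\in(0,\varepsilon_0)$. From each loop $w$ one can compute a finite data set for (5) with the following properties. If $w$ is contractible, some ReLU hypernetwork has $\mathcal E(h)\le\delta$. Otherwise, every hypernetwork has $\mathcal E(h)>\varepsilon_0$. No algorithm, given the data set, distinguishes these cases. (Proof in Appendix A.4.)*

### 5.2 Hypernetwork size

**Theorem 5.2 (No computable size bound).** *Let $I_w$ be the instances of any one of Theorems 4.7, 4.9 and 5.1, and let $\varepsilon_0$ be the constant of that theorem. For every computable integer-valued function $\Phi$ of the instance description, there is a contractible $w$ with the following property. Every circuit that is a feasible hypernetwork for $I_w$ with $\mathcal E(h)\le\varepsilon_0$ has more than $\Phi(I_w)$ gates. (Proof in Appendix A.5.)*

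An accurate ReLU hypernetwork does exist for this instance, because $w$ is contractible. Consider any method that selects an architecture by a computable rule and then trains it. On some solvable instance, the method misses the uniform guarantee, whatever optimizer, penalty schedule and training time it uses.

### 5.3 Solvability of the training problem

**Corollary 5.3.** *Let $Q\subset\mathbb R^3$ be a ball of positive radius, and fix any Dirichlet distribution on the preferences. For the instances of Theorem 4.7, the infimum of (TP) is $\mathbb E\,\varphi^*(r)$. It is attained if and only if $w$ is contractible. Hence it is undecidable whether (TP) has a solution. (Proof in Appendix A.5.)*

## 6. Conclusion

We have shown that uniform guarantees for CPFL under split feasibility conditions are undecidable, even for convex objectives.

*Summary of results.* For convex problems with at least four objectives and a full-dimensional region, downward closedness is exactly the condition that separates universal solvability from undecidability. The passage from $Q$ to $Q^+$ in Hoang et al. (2026) therefore cannot be dropped from a general theory. For non-convex losses, even removing all constraints does not restore decidability once there are three tasks.

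*The filling technique.* Lemma 4.3 turns an accurate network into a contraction of a loop, with area bounded in terms of the number of gates. It applies to any parametric problem whose near-optimal solutions satisfy (1).

*Limitations and future work.* Our lower bounds concern continuous hypernetworks and the worst preference. They do not apply to discontinuous selection rules, and Corollary 5.3 shows that the average error can be arbitrarily small. The instances are constructed, and we make no claim about typical data. For three convex objectives, we have not classified the regions that are neither downward closed nor covered by (Q2). These include bounded boxes.

## Appendix A. Full proofs for Sections 4 and 5

### A.1 Topological lemmas (Lemmas 4.1–4.4)

*Role: these lemmas are shared by all three reductions.*

**Proof of Lemma 4.1.** The group in (F1) is the fundamental group of a finite connected two-dimensional simplicial complex $X_0$. Placing its vertices in general position embeds $X_0$ in $\mathbb R^5$, where it is a retract of a neighborhood.

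After a large dilation, that neighborhood contains the union $X_1$ of all unit grid cubes that meet $X_0$. Thus $X_1$ is connected, and $\pi_1(X_0)$ injects into $\pi_1(X_1)$. Let $X$ be the two-skeleton of $X_1$, translated so that $0$ is a vertex. Then $\pi_1(X)\cong\pi_1(X_1)$ has a finitely generated subgroup with an unsolvable word problem. Its own word problem is therefore unsolvable. ∎

**Proof of Lemma 4.2.** If $w$ is contractible, $\gamma$ extends to a continuous map $[-L,L]^2\to X$. Use this map to extend $g$ to $\mathbb R^2$, and put $\hat u(t)=g(Lt)$. ∎

**Proof of Lemma 4.3.**

*Step 1: a map into $X$.* Let $\kappa:\mathbb R\to\mathbb R$ equal $j$ on $[j-\frac14,j+\frac14]$ for each integer $j$, and interpolate affinely between these intervals. Let $\rho:\mathbb R^5\to\mathbb R^5$ apply $\kappa$ to each coordinate. If a point is within maximum-norm distance $\frac14$ of a face of the grid, then $\rho$ maps it into that face. By (1), $G(t)=\rho(u(t))$ is thus a continuous map $T'\to X$.

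*Step 2: its boundary values.* Let $t\in\partial T'$. By (1), all points of the segment from $b(t)$ to $Lt$ have maximum norm at least $2L$. A point of $K$ within $\frac18$ of $p(t)$ therefore has the form $(b',g(b'))$. Since $g$ is $1$-Lipschitz,
$$\|u(t)-g(b(t))\|_\infty<\tfrac14.$$
Hence the two homotopies
$$\rho\bigl((1-\lambda)u(t)+\lambda g(b(t))\bigr),\qquad\rho\bigl(g((1-\lambda)b(t)+\lambda Lt)\bigr),\qquad 0\le\lambda\le1,$$
stay in $X^1$. Together they join $G|_{\partial T'}$ to the map $t\mapsto\rho(g(Lt))$, which is a reparametrization of $w$. Since $G$ is defined on all of $T'$, the loop $w$ is contractible. This proves part 1.

*Step 3: generic points.* For a square $\sigma$ of $X$, let $\Psi_\sigma$ consist of the two $u$-coordinates of $\Psi$ that vary on $\sigma$. A *branch* of $\Psi_\sigma$ is obtained by replacing each max gate by one of its arguments. There are at most $2^s$ branches, and each is analytic on its open domain. Wherever $\Psi_\sigma$ is defined, some branch is defined and has the same value.

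Call a value in $\mathbb R^2$ *exceptional* if it is one of the following:

- a critical value of a branch;
- the image under $\Psi_\sigma$ of a point where $\Psi_\sigma$ is not differentiable;
- the image under $\Psi_\sigma$ of a point where its derivative is singular.

The first set is null by Sard's theorem. The second is null by Rademacher's theorem, since locally Lipschitz maps of the plane preserve null sets. The third is null by the area formula.

Choose a nonexceptional value $\chi_\sigma$ whose coordinates lie in the open middle halves of the two unit intervals of $\sigma$. Let $c_\sigma$ be the interior point of $\sigma$ whose varying coordinates are obtained by applying $\kappa$ to those of $\chi_\sigma$. Then $G(t)=c_\sigma$ implies $\Psi_\sigma(\iota(t))=\chi_\sigma$.

*Step 4: counting preimages.* Fix a branch and introduce one unknown for each input and each gate. Write one equation per gate, using $y_jy_l=y_k$ for a division, $e^{y_j}=y_k$ for a logarithm, and $y_j^2=y_k$ for a square root. Add two equations stating that the output is $\chi_\sigma$. This gives a system of the type in (F3), with $s+2$ unknowns.

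Each preimage of $\chi_\sigma$ under the branch gives a solution. At that solution, the Jacobian of the gate equations with respect to the gate unknowns is triangular with nonzero diagonal. Its Schur complement is the Jacobian of the branch, which is nonsingular by Step 3.

By (F3), $\Psi_\sigma$ takes the value $\chi_\sigma$ at most $2^{s+c_0(s+2)^2}$ times. Since $\iota$ is injective and $X$ is fixed, the total number $k$ of points of $T'$ that $G$ maps to some $c_\sigma$ is at most $2^{c_1s^2}$.

*Step 5: the area.* These $k$ points are interior to $T'$, because $G(\partial T')\subset X^1$. Near each of them, $G$ takes values in the interior of the corresponding square $\sigma$, and is an invertible affine function of $\Psi_\sigma\circ\iota$. The derivative of $\Psi_\sigma$ is nonsingular at the point in question, and $\iota$ is a local homeomorphism by invariance of domain. Thus $G$ maps a small circle around the point to a loop with winding number $\pm1$ about $c_\sigma$.

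Remove the $k$ small open discs from $T'$. On the remainder, compose $G$ with the radial retraction from $X\setminus\{c_\sigma\}_\sigma$ onto $X^1$. Each small circle becomes a loop freely homotopic to a square boundary or its inverse. The outer boundary of a disc with $k$ holes is homotopic to a product of conjugates of the $k$ inner boundaries. By Step 2, $\operatorname{Area}(w)\le k$. ∎

**Proof of Lemma 4.4.** For $p\in K$ and $q\in\mathcal N$ we have $\|p-q\|\ge\frac1{16}$, so $\beta(p)\ge4$. Now let $p\in P$ satisfy $\operatorname{dist}_\infty(p,K)\ge\frac18$. A nearest point $q$ of $P\cap\frac1{64}\mathbb Z^7$ has $\|p-q\|_\infty\le\frac1{128}$, so $q\in\mathcal N$. Hence $\beta(p)\le1024\cdot7/128^2<1$. ∎

### A.2 Fixed target regions: proof of Theorem 4.7

*Role: Lemmas 4.5 and 4.6 contain everything that the reduction needs to know about $Q$.*

**Proof of Lemma 4.5.** We first note that part 1 implies part 2. Part 1 extends to an open convex neighborhood of $T$. For $t$ in that neighborhood, the admissible values of $\tau$ form a closed interval that has $0$ in its interior and excludes $-1$. Thus $\psi(t)\in(-1,0)$. The function $\psi$ is convex because $Q$ is convex, and it is therefore continuous.

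*Case (Q1).* Since $Q\ne Q^+$, some negative coordinate direction is not a recession direction of $Q$. Relabel so that it is $-e_m$. Take a rational $y^\circ\in\operatorname{int}Q$. Since $Q$ is closed and convex, $y^\circ-\lambda e_m\notin Q$ for some rational $\lambda>0$. Put $v=\lambda e_m$. Part 1 holds for small $a$, and part 4 is immediate. For part 3, the first three entries of $A(t'-t)$ are nonpositive and sum to zero, so $t'=t$.

*Case (Q2).* Let $\bar y$ be the given boundary point. Limits of unit inner normals are inner normals. Hence all inner normals are strictly positive at all boundary points in some open ball $U$ around $\bar y$.

Let $\mathbf 1=(1,1,1)$. The ray $\bar y+\mathbb R_+\mathbf 1$ meets $\operatorname{int}Q$, since otherwise separation would give an inner normal $\nu$ at $\bar y$ with $\langle\nu,\mathbf 1\rangle\le0$. For small rational $\lambda>0$, we therefore have $\bar y+\lambda\mathbf 1\in U\cap\operatorname{int}Q$ and $\bar y-\lambda\mathbf 1\in U\setminus Q$.

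Put $v=2\lambda\mathbf 1$. Choose a rational $y^\circ$ close to $\bar y+\lambda\mathbf 1$ and a small rational $a\le2\lambda$. Then parts 1 and 4 hold, and $Y(T)\subset U\cap\partial Q$. If $Y(t')\le Y(t)$, a strictly positive inner normal at $Y(t)$ forces $Y(t')=Y(t)$. Summing the coordinates gives $\psi(t')=\psi(t)$, and then $t'=t$. ∎

**Proof of Lemma 4.6.** By compactness, $\eta_0=\min_{t'\in T}\operatorname{dist}(y^\circ+At'-v,Q)$ is positive. The function $\tau\mapsto\operatorname{dist}(y^\circ+At'+\tau v,Q)$ is convex and vanishes at $0$, so it is at least $\eta_0$ for $\tau\le-1$. Every $\eta<\eta_0$ therefore gives $\tau>-1$.

Suppose that the second conclusion fails along a sequence $\eta\to0$. Replacing $\tau$ by $\min(\tau,0)$ preserves the hypotheses, so we may assume $\tau\in[-1,0]$. A convergent subsequence yields $t,t',\tau$ with $\|t'-t\|_\infty\ge\frac12$, $y\in Q$ and $y_i\le Y_i(t)$ for $i\le3$. Since $y\in Q$, we have $\tau\ge\psi(t')$, and hence $Y(t')\le y$. This contradicts Lemma 4.5(3). ∎

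**Proof of Theorem 4.7.** For $t\in T$, $p=(Lt,u)\in K$ and $\tau\in[-1,0]$, put
$$x(t,u,\tau)=\bigl(t,\ p,\ 1024\|p\|^2-\tau\bigr).\tag{6}$$
By Lemma 4.4, this point lies in $C_w$. It lies in the interior of $C_w$ if $t\in\operatorname{int}T$. Its objective vector is $y^\circ+At+\tau v$.

*Step 1: the front.* A feasible point with first block $t$ has $\tau(x)\ge\psi(t)$, and thus $\mathcal F(x)\ge Y(t)$. Conversely, (6) with $\tau=\psi(t)$ attains $Y(t)$. For this purpose one may take $u=0$ if $\|t\|_\infty\le1$, and $u=g(Lt)$ otherwise. By Lemma 4.5(3), no point of $Y(T)$ dominates another. Each $Y_i$ is convex, so part 1 follows.

*Step 2: contractible loops.* Apply Lemma 2.5 to (4), obtaining a continuous near-minimizer $t(r)$ on $\Delta$. For $\mu\in(0,1)$, put $t_\mu=(1-\mu)t(r)$ and
$$h_\mu(r)=x\bigl(t_\mu,\ \hat u(t_\mu),\ (1-\mu)\psi(t_\mu)\bigr),$$
with $\hat u$ from Lemma 4.2. Then $h_\mu(r)\in\operatorname{int}C_w$ and $\mathcal F(h_\mu(r))\in\operatorname{int}Q$. Moreover, $\mathcal F(h_\mu(r))\to Y(t(r))$ uniformly as $\mu\to0$.

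The compact set $h_\mu(\Delta)$ lies in $\operatorname{int}\mathcal S$. Every sufficiently close uniform approximation of $h_\mu$ is therefore feasible and has nearly the same error. Part 2 follows from (F5).

*Step 3: a square of preferences.* For $t\in T'$ and $i\le3$, put $D_i(t)=Y_i(t)-z_i^*$. We claim that these three numbers are positive and that their ratios are at most $14$.

Under (Q1), $z_i^*=y_i^\circ+\min_{t\in T}(At)_i$, which gives $a\le D_i\le14a$.

Under (Q2), we have $\tau\ge-H$ on $C_w$, with equality at the point $(0,0,H)\in C_w$. Thus $y_i^\circ-v_1H-8a\le z_i^*\le y_i^\circ-v_1H$. Using $a\le v_1$, we obtain
$$v_1(H-7)\le D_i\le v_1(H+14).$$
Since $H>1000$, the claim follows.

Define
$$r_i(t)=\bigl(1-(m-3)\zeta\bigr)\frac{D_i(t)^{-1}}{\sum_{j\le3}D_j(t)^{-1}}\quad(i\le3),\qquad r_i(t)=\zeta\quad(i\ge4).$$
The three products $r_i(t)D_i(t)$ are equal. Choose $\zeta\in(0,\frac1{2m}]$ so small that this common value is at least $\zeta(Y_i(t)-z_i^*)$ for all $i\ge4$ and $t\in T'$. Then $r(t)\in\Delta^\circ$ and
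$$r_i(t)\ge\tfrac1{60},\qquad\varphi^*(r(t))\le r_i(t)D_i(t)\qquad(i\le3).\tag{7}$$

The map $\iota(t)=(r_1(t),r_2(t))$ is continuous. It is also injective: if $\iota(t)=\iota(t')$, the positive vectors $D(t)$ and $D(t')$ are proportional, so Lemma 4.5(3) gives $t=t'$.

*Step 4: accurate hypernetworks track $K$.* Put $\varepsilon_0=\eta/60$. Suppose that a continuous $h:\Delta^\circ\to C_w$ satisfies neither inequality of part 3 at any preference. For $t\in T'$, write $x=h(r(t))=(t',p,\omega)$.

By (7), $f_i(x)\le Y_i(t)+\eta$ for $i\le3$. Lemma 4.6 gives $\tau(x)>-1$ and $\|t'-t\|_\infty\le\frac12$. By (3),
$$\beta(p)\ge\tau(x)+2>1,\qquad\|b-Lt\|_\infty\le\tfrac L2+\tfrac14\le L.$$
By Lemma 4.4, the $p$-block of $h(r(t))$ tracks $K$. Hence $w$ is contractible by Lemma 4.3, which proves part 3.

Finally, $C_w$ is computable from $w$, so Lemma 4.1 gives the undecidability statement. ∎

### A.3 Variable target regions: proof of Theorem 4.9

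*Step 1: the polytope.* Choose $L\ge\max(|w|,R+1)$ so large that
$$d=\frac{\sqrt7\,(R+1)}{100L}\quad\text{satisfies}\quad 6d\le\min(\delta/3,\,10^{-7}).$$
The points $a_i$ are affinely independent. Hence $\mathcal F(x)$ is the image of $(x,\|x\|^2)$ under an invertible rational affine map of $\mathbb R^8$.

With $p=100Lx$, the conditions
$$p\in P,\qquad-1\le\|x\|^2\le1,\qquad1024\|p-q\|^2\ge2\quad(q\in\mathcal N)$$
are linear in $(x,\|x\|^2)$. They therefore define a rational polytope $Q_w$ in objective space. The first condition gives $\|x\|_\infty\le\frac1{20}$, so the second is never active on $\mathcal S$. By Lemma 4.4,
$$\frac{K}{100L}\subset\operatorname{int}\mathcal S,\qquad\operatorname{dist}_\infty(100Lx,K)<\tfrac18\quad(x\in\mathcal S).\tag{8}$$

*Step 2: Pareto optimality.* Every $\bar x$ with $\|\bar x\|_\infty\le\frac1{20}$ is a convex combination $\sum_i\lambda_ia_i$, with the positive coefficients $\lambda_8=(1-\sum_k\bar x_k)/8$ and $\lambda_i=\bar x_i+\lambda_8$ for $i\le7$. Expanding the squares gives
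$$\sum_i\lambda_i\bigl(f_i(x)-f_i(\bar x)\bigr)=\|x-\bar x\|^2.\tag{9}$$
Thus $\bar x$ is Pareto optimal, which proves part 1.

*Step 3: contractible loops.* Put $\bar x(t)=(t,0)/100\in\mathbb R^7$. By (8), the sets $\mathcal S$ and $\bar x(T)$ are within Hausdorff distance $d$. Each $f_i$ is $6$-Lipschitz on the cube $\|x\|_\infty\le\frac1{20}$, so
$$\Bigl|\varphi^*(r)-\min_{t\in T}\varphi(\bar x(t),r)\Bigr|\le6d.\tag{10}$$

By Lemma 2.5, the convex program in (10) has a continuous near-minimizer $t(r)$ with error at most $\delta/6$. If $w$ is contractible, put
$$h(r)=\frac{\bigl(Lt(r),\ \hat u(t(r))\bigr)}{100L}.$$
This map sends $\Delta$ into $\operatorname{int}\mathcal S$, and $h(r)$ is within distance $d$ of $\bar x(t(r))$. Its uniform error is at most $12d+\delta/6<\delta$. Approximation by (F5) proves part 2.

*Step 4: accurate hypernetworks track $K$.* For $t\in T'$, let $r(t)\in\Delta^\circ$ have entries proportional to $1/f_i(\bar x(t))$. Since $\frac89\le f_i(\bar x(t))\le8$, every entry is at least $\frac1{72}$.

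Suppose that $\mathcal E(h)\le10^{-6}$, and put $x=h(r(t))$. By (10), for all $i$,
$$f_i(x)-f_i(\bar x(t))\le72\,(10^{-6}+10^{-7})<10^{-4}.$$
By (9), $\|x-\bar x(t)\|<10^{-2}$. Together with (8), this shows that $t\mapsto100L\,h(r(t))$ tracks $K$. Lemmas 4.3 and 4.1 complete the proof. ∎

### A.4 One neuron: proof of Theorem 5.1

*Step 1: an auxiliary instance.* Let $P'=[-4L,4L]^2\times[-R,R]^5$ and $A_0t=(t_1,t_2,-t_1-t_2)$. On $P'$, with no constraint on the objective vector, consider
$$\bar f_i(p)=(A_0b/L)_i+\operatorname{dist}_\infty(p,K),\qquad i=1,2,3.$$
The ideal point is $\bar z=(-4,-4,-8)$, and the optimal Chebyshev value is $\min_{t\in T}\max_ir_i((A_0t)_i-\bar z_i)$. If $w$ is contractible, Lemmas 2.5 and 4.2 give continuous maps $\Delta\to P'$ with arbitrarily small error.

Conversely, suppose that $\bar h$ has uniform error at most $1/250$. For $t\in T'$, take $r_i(t)$ proportional to $1/((A_0t)_i-\bar z_i)$. The denominators lie in $[1,14]$, so $r_i(t)\ge\frac1{29}$. Thus $p=(b,u)=\bar h(r(t))$ satisfies
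$$\bigl(A_0(b/L-t)\bigr)_i+\operatorname{dist}_\infty(p,K)\le\tfrac{29}{250}<\tfrac18\qquad(i=1,2,3).$$
The three entries of $A_0(b/L-t)$ sum to zero. Hence $\operatorname{dist}_\infty(p,K)<\frac18$ and $\|b/L-t\|_\infty<\frac14$. Therefore $t\mapsto\bar h(r(t))$ tracks $K$.

*Step 2: the data.* Put $\delta'=\delta/11$ and write $\theta=(p,\lambda)\in\mathbb R^7\times\mathbb R$. By (F5), there are rational vectors $\xi_j$ and numbers $c_{ij}$ with
$$\Bigl|\sum_jc_{ij}\operatorname{ReLU}\langle\xi_j,(p,1)\rangle-\bar f_i(p)\Bigr|\le\delta'\qquad(p\in P').$$
They can be found by enumeration, since this condition is decidable by (F4).

For rational $\mu>0$, use the inputs $\mu\xi_j$ with labels $-c_{ij}/(2\mu)$. Up to an additive constant, their contribution to the $i$th loss is
$$E_i(\theta)=\sum_jc_{ij}\operatorname{ReLU}\langle\xi_j,\theta\rangle+\mu^2\sum_j\bigl(\operatorname{ReLU}\langle\xi_j,\theta\rangle\bigr)^2.$$
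Choose $\mu$ so small that $|E_i(p,1)-\bar f_i(p)|\le2\delta'$ on $P'$.

Let $R_k$ be the half-width of $P'$ in coordinate $k$, and let $M$ be a positive integer. For all three tasks, add the inputs $(0,\pm M)$ with labels $\pm M$, and the inputs $M(\pm e_k,-R_k)$ with label $0$. Up to a constant, they contribute $M^2\Pi(\theta)$, where
$$\Pi(\theta)=(\lambda-1)^2+\sum_{k,\pm}\operatorname{ReLU}(\pm p_k-R_k\lambda)^2.$$
Additive constants cancel against the ideal point. We may therefore work with $\ell_i=E_i+M^2\Pi$.

*Step 3: comparison of the two instances.* Let $\pi(\theta)$ be the point obtained by clipping $p$ to $P'$. By continuity, $E_i\ge\bar f_i\circ\pi-3\delta'$ on a neighborhood of $P'\times\{1\}$.

The function $\Pi$ is nonnegative and convex, with compact zero set $P'\times\{1\}$. Outside that neighborhood, it is therefore at least a positive multiple of $1+\|\theta\|$. Also, $E_i$ is bounded below by a constant multiple of $-\|\theta\|$, and $\bar f_i\circ\pi$ is bounded. For all large $M$, it follows that
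$$\ell_i(\theta)\ge\bar f_i(\pi(\theta))-3\delta'\quad(\theta\in\mathbb R^8),\qquad\ell_i(p,1)\le\bar f_i(p)+2\delta'\quad(p\in P').\tag{11}$$
Such an $M$ can be found by (F4).

By (11), the ideal point of the losses satisfies $\bar z_i-3\delta'\le z_i^*\le\bar z_i+2\delta'$. Each of the maps $\theta\mapsto\pi(\theta)$ and $p\mapsto(p,1)$ thus raises the Chebyshev value by at most $5\delta'$. The optimal values of the two instances differ by at most $5\delta'$, so each map raises the uniform error by at most $10\delta'$.

If $w$ is contractible, Step 1 and (F5) give a ReLU hypernetwork with error at most $11\delta'=\delta$. Conversely, if $\mathcal E(h)\le1/500$, then $\pi\circ h$ has error at most $1/250$ for the auxiliary instance. By Step 1 and Lemma 4.3, $w$ is contractible. Lemma 4.1 completes the proof. ∎

### A.5 Size and training: proofs of Theorem 5.2 and Corollary 5.3

**Proof of Theorem 5.2.** Let $h$ be a circuit of size $s$ that is a feasible hypernetwork with $\mathcal E(h)\le\varepsilon_0$. Each of the preceding proofs produces from $h$ a map that tracks $K$.

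In Appendix A.2, this map is $\Psi\circ\iota$, where $\iota=(r_1,r_2)$ is injective and the remaining entries of $r$ are affine functions of $\iota$. In Appendices A.3 and A.4, $r(t)$ is a fixed rational function of $t$, and the output is only rescaled or clipped. There we take $\iota$ to be the identity. In every case, $\Psi$ is a circuit of size at most $s+c_2$, with $c_2$ independent of $w$. Lemma 4.3 gives
$$\operatorname{Area}(w)\le2^{c_1(s+c_2)^2},$$
where we may take $c_1$ and $c_2$ to be integers.

Suppose that the theorem fails for $\Phi$. Then a loop $w$ is contractible if and only if
$$\operatorname{Area}(w)\le2^{c_1(\Phi(I_w)+c_2)^2}.$$
The right side is computable from $w$, so this condition is decidable by (F2). This contradicts Lemma 4.1. ∎

**Proof of Corollary 5.3.** The points (6) with $\tau=\psi(t)$ form a subset $\mathcal S_0\subset\mathcal S$ homeomorphic to $K$. This set is path connected and contains an optimal solution for every preference.

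Fix a base point in $\mathcal S_0$ and triangulate $\Delta$ finely. On a slightly shrunken copy of each triangle, let $h$ be a constant in $\mathcal S_0$ that is optimal at the barycenter. Across the remaining collar, let $h$ follow a path in $\mathcal S_0$ from that constant to the base point. The resulting map is continuous and feasible. Its error is uniformly small outside the collars and is bounded on them. The collars can be given arbitrarily small probability, so the infimum of (TP) is $\mathbb E\,\varphi^*(r)$.

If $h$ attains the infimum, the continuous nonnegative function $\varphi(h(r),r)-\varphi^*(r)$ has mean zero. The Dirichlet distribution has full support, so $\mathcal E(h)=0$. By Theorem 4.7, $w$ is contractible.

Conversely, let $w$ be contractible. Since $Q$ is a ball, $\psi$ is strictly convex. Since $v>0$, so is each $Y_i$. Problem (4) therefore has a unique minimizer $t(r)$, which is continuous on $\Delta^\circ$. The map
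$$h(r)=x\bigl(t(r),\ \hat u(t(r)),\ \psi(t(r))\bigr)$$
is continuous, feasible and optimal for every preference. It solves (TP). ∎
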